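\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\G}{\mathsf{G4^{\delta}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\nc}{\mathrel{|\mkern-3mu{\sim}}}
\newcommand{\cs}{\vdash^{\mathbf{T}}_{\mathbf{S}}}
\newcommand{\req}{\mathit{req}}
\newcommand{\concl}{\mathit{concl}}
\newcommand{\df}{\mathit{def}}

\begin{document}

\title{The price of analyticity in controlled sequent calculi}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
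{\small
The controlled sequent calculi of Piazza and Sabatini capture credulous consequence in \L ukaszewicz's default logic without cuts on atoms foreign to the end-sequent and the axioms. Such atoms survive, however, in the premises and control pairs of extra-logical rules. We determine the cost of removing them, measured by the number of defaults that generate the calculus. They can always be removed from antecedents and succedents, but $n$ normal defaults may then have to be replaced by $(n-1)!$. Any $h\geq1$ designated atoms can be removed altogether, preserving consequence between the formulas that do not contain them, and the worst-case cost is $2^{(1+o(1))\binom{n}{k}}$, where $k=\min(2^{h},\lfloor n/2\rfloor)$, uniformly in $h$. Thus one atom can cost $2^{\binom{n}{2}}$ defaults. For a normal, prerequisite-free theory of length $O(m)$, removing $m$ atoms can cost $2^{2^{m}-1}$ defaults. If the new calculus may keep $g$ auxiliary atoms, where $2^{g}\leq n$, the worst-case cost over all vocabularies is $2^{2^{n-2^{g}+O(\log n)}}$. No complexity-theoretic assumption is used.\par}

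\section{Introduction}

A normative code often speaks of matters that never appear in the cases brought under it. A party to an arbitration, say, may be entitled to strike one name from the list of candidates by a private declaration. The public effect of this provision is easy to describe: any one candidate can be ruled out, and no two can. One may then ask for a code that has the same public effects and never mentions the declaration. In proof theory, the corresponding demand is for {\em analyticity}: a proof should use only the vocabulary of what it proves.

In knowledge representation, removing part of a vocabulary is called {\em forgetting} \cite{LR94,LLM03}. In classical propositional logic, forgetting an atom at most doubles a formula, so the total cost is singly exponential. Forgetting has been studied for answer set programs \cite{EW08}, also when arbitrary facts may be added later \cite{GJKLW19}, and default theories have been used to express forgetting in abduction \cite{Lib22}. For default logic itself, the closest work concerns translations. Imielinski \cite{Imi87} and Gottlob \cite{Got95} ask for translations that work for every set of facts. Janhunen \cite{Jan03}, Delgrande and Schaub \cite{DS05} and Liberatore \cite{Lib04,Lib07} study what can be done with auxiliary atoms. Liberatore's results on size concern a fixed set of facts, and the negative ones rest on complexity assumptions. Proof lengths in other sequent calculi for default logic are studied in \cite{BMMTV11}. We know of no earlier bounds on the number of defaults needed to forget atoms when the facts vary.

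This question arises from the {\em controlled sequent calculi} of Piazza and Sabatini \cite{PS25}. There, each default is compiled into extra-logical rules, and each sequent carries a {\em control pair} recording what must and must not be entailed. One finite stock of defaults serves all antecedents. Piazza and Sabatini prove that safe cuts are admissible, given only cuts on atoms of the antecedent and the axioms. They describe the resulting analyticity as a weakened one. Indeed, foreign atoms may still occur in the premises of extra-logical rules and in the soundness test. We show how far this result can be strengthened, and at what cost for a theory with $n$ defaults.

First, foreign atoms can always be removed from antecedents and succedents. If the theory has $a$ atoms, $2^{a}e\,n!$ defaults suffice, and for a normal theory with $2n-1$ atoms, $(n-1)!$ are necessary (Proposition \ref{upperanalytic} and Theorem \ref{factorial}).

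Second, any $h\geq 1$ designated atoms can be removed from the whole calculus, control pairs included, without affecting the consequences that do not mention them. Our main result, Theorem \ref{main}, determines the number $M(n,h)$ of defaults needed in the worst case:
\[
\binom{n}{k}\;\leq\;\log M(n,h)\;\leq\;\Big(1+O\Big(\frac{\log^{2}n}{n}\Big)\Big)\binom{n}{k},\qquad k=\min(2^{h},\lfloor n/2\rfloor).
\]
Here $n\geq4$, logarithms are binary, and the implied constant is absolute. The exponent is about $n^{2}/2$ for one atom and $n^{4}/24$ for two. With $\lceil\log n\rceil$ atoms the cost is doubly exponential.

Third, suppose that any number of atoms are removed, but the new calculus may use $g$ auxiliary ones, where $2^{g}\leq n$. The worst-case cost is then $2^{2^{n-2^{g}+O(\log n)}}$ (Theorem \ref{tradeoff}). It remains doubly exponential for $g\leq\log n-1$, whereas $\lceil\log n\rceil$ auxiliary atoms bring it down to $e\,n!$. This lower bound uses exponentially many visible atoms, which is unavoidable for $1\leq g\leq\log n-1$ (Proposition \ref{oneatom}).

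The arbitration clause already shows where the difficulty lies.

\begin{example}[The veto]\label{veto}
Name $2^{m}$ candidates by strings of $m$ bits. Let $p_{1},\ldots,p_{m}$ name the candidate appointed, and $z_{1},\ldots,z_{m}$ the one vetoed. The formula $V=\bigvee_{i}((p_{i}\vee z_{i})\wedge(\neg p_{i}\vee\neg z_{i}))$ says that they differ. Take no axioms and the $2m+1$ defaults
\[
\frac{\top:V}{V}\qquad\qquad\frac{\top:z_{i}}{z_{i}}\qquad\qquad\frac{\top:\neg z_{i}}{\neg z_{i}}\qquad(1\leq i\leq m).
\]
The atoms $z_{i}$ record that the veto has been spent. Without them, a vetoed candidate looks like one who was never available, and a second veto becomes applicable. The rule for the first veto must therefore protect each remaining candidate by a separate constraint. We shall see that this forces $2^{2^{m}-1}$ defaults, and that a one-line proof acquires at least $2^{m}-2$ constraints (Theorem \ref{vetotheorem}).
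\end{example}

Section \ref{preliminary} recalls default theories and their calculi, and proves a counting lemma. Section \ref{upper} constructs calculi without foreign atoms. Section \ref{examples} presents the examples that give the lower bounds. Section \ref{conclusion} discusses their scope and some open questions.

\section{Preliminary notions and results}\label{preliminary}

\subsection{Default theories}

Formulas are built from atoms by $\neg,\wedge,\vee$. We write $A\to B$ for $\neg A\vee B$, and $\models$ for classical consequence. The letters $\Gamma,\Delta$ denote finite multisets of formulas. The constants $\top,\bot$ may be used in default theories, and contain no atoms.

A {\em default} $d$ has the form $\frac{B\,:\,C_{1},\ldots,C_{l}}{D}$ with $l\geq1$. Its {\em prerequisite} is $\req(d)=B$, its {\em justifications} are the $C_{j}$, and its {\em conclusion} is $\concl(d)=D$. It is {\em normal} if $D$ is its only justification. For a set or sequence of defaults, $\concl$ denotes the conjunction of their conclusions. A {\em default theory} $\T=\langle\W,\D\rangle$ consists of a finite set of axioms, whose conjunction we denote by $W$, and a finite set of defaults.

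\begin{definition}
A {\em run} of $\T$ from $\Gamma$ is a possibly empty sequence $\sigma=d_{1},\ldots,d_{r}$ of defaults in $\D$ such that
\begin{itemize}
\item[(R1)] $W,\Gamma,\concl(d_{1},\ldots,d_{i-1})\models\req(d_{i})$ for each $i$;
\item[(R2)] each justification of each $d_{i}$ is consistent with $W,\Gamma,\concl(\sigma)$.
\end{itemize}
We write $\Gamma\nc_{\T}A$ if $W,\Gamma,\concl(\sigma)\models A$ for some run $\sigma$ from $\Gamma$.
\end{definition}

The modified (or \L ukaszewicz) extensions of $\langle\W\cup\Gamma,\D\rangle$ are the theories generated by the runs to which no new default can be appended \cite{Luk88,Ant97}; see also \cite[Section 2.1]{Lib07}. Hence $\Gamma\nc_{\T}A$ says that $A$ belongs to some modified extension.

An occurrence of a default in a run is {\em idle} if its conclusion follows from $W,\Gamma$ and the earlier conclusions. Deleting the idle occurrences leaves a run with the same consequences. In particular, repetitions are never needed. There are fewer than $e\,n!$ repetition-free sequences over $n$ defaults. Defaults with a tautological conclusion or a contradictory justification, which \cite{PS25} excludes, can be discarded without changing $\nc_{\T}$.

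\subsection{The $\G$ calculi}

We recall the calculus $\G(\T)$ from \cite[Definitions 3.2--3.4]{PS25}. A controlled sequent $\Gamma\cs\Delta$ carries {\em conditions} $\mathbf{T}$ and {\em constraints} $\mathbf{S}$. We treat both as sets of formulas, since their grouping in \cite{PS25} plays no role here.

The axioms have empty control pairs. They are the logical axioms on literals and the clauses obtained from $W$ by resolution. The calculus has weakening, a rule enlarging $\mathbf{S}$, and the classical left and right rules for $\wedge,\vee,\neg\wedge,\neg\vee,\neg\neg$. It also has a cut from $\Gamma\vdash\Delta,p$ and $\Gamma\vdash\Delta,\neg p$ to $\Gamma\vdash\Delta$, for atoms $p$ occurring in $W$ or $\Gamma$. Every rule passes on the conditions and constraints of its premises.

Let $d\in\D$, and let $\Theta_{1},\ldots,\Theta_{m}$ be the non-tautological clauses in the conjunctive normal form of $\req(d)$. For each non-tautological clause $\Phi$ obtained from $\concl(d)$ by resolution there is an extra-logical rule
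\[
\frac{\Gamma\vdash\Theta_{1}\quad\cdots\quad\Gamma\vdash\Theta_{m}}{\Gamma\vdash\Phi}\;\delta
\]
with label $\{d\}$. It adds $\req(d)$, in normal form, to the conditions, and the negated justifications of $d$ to the constraints. Further extra-logical rules arise by resolving the conclusion of one rule with $W$ or with the conclusion of another. In the latter case premises, labels and control pairs are united.

For a derivation $\pi$, let $\df(\pi)$ be the union of the labels in $\pi$. Let $E_{\pi}$ be the conjunction of the conclusions of the defaults used strictly above the lowermost extra-logical inferences of $\pi$. The end-sequent $\Gamma\cs\Delta$ of $\pi$ is {\em sound} if
\begin{itemize}
\item[$(i)$] for each subderivation $\rho$ of $\pi$, the formulas $W,\Gamma,E_{\rho}$ entail every condition of the end-sequent of $\rho$;
\item[$(ii)$] the formulas $W,\Gamma,\concl(\df(\pi))$ entail no constraint in $\mathbf{S}$.
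\end{itemize}
A {\em proof} is a derivation all of whose sequents are sound. Strong adequacy \cite[Theorem 3.8]{PS25} states that $\G(\T)$ proves $\Gamma\cs\Delta$ for some $\mathbf{T},\mathbf{S}$ if and only if $\Gamma\nc_{\T}\bigvee\Delta$. We need some more information about each direction.

\begin{lemma}\label{prooftorun}
If $\pi$ proves $\Gamma\cs\Delta$, then the defaults in $\df(\pi)$ can be arranged into a run $\sigma$ from $\Gamma$ with $W,\Gamma,\concl(\sigma)\models\bigvee\Delta$. The negations of their justifications belong to $\mathbf{S}$.
\end{lemma}

\begin{proof}
Once $W$ and $\concl(\df(\pi))$ are assumed, each inference of $\pi$ is classically sound. This gives the entailment. List the extra-logical inferences so that each follows those above it, and list the defaults in their labels accordingly. Clause $(i)$, applied to the subderivations ending in these inferences, gives (R1). Constraints are never discarded, so clause $(ii)$ gives (R2).
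\end{proof}

\begin{lemma}\label{runtoproof}
Let $\sigma$ be a run from $\Gamma$ of length at most one, with $W,\Gamma,\concl(\sigma)\models\bigvee\Delta$. Then some $\Gamma\cs\Delta$ has a proof whose antecedents and succedents contain only atoms of $W,\Gamma,\Delta$ and of the prerequisite in $\sigma$.
\end{lemma}

\begin{proof}
Working upwards, decompose $\Delta$ by the right rules, and then cut on every atom of $W$ and $\Gamma$. Each leaf has the form $\Gamma\vdash\Lambda$, where the clause $\Lambda$ mentions all these atoms and follows from $W,\Gamma,\concl(\sigma)$. If $\Lambda$ is tautological, the leaf is a weakening of an axiom. Otherwise the partial valuation falsifying $\Lambda$ decides $W$ and $\Gamma$. If it falsifies $W$, the leaf is again a weakening of an axiom. If it falsifies a formula of $\Gamma$, the leaf follows from logical axioms by weakening and left rules.

In the remaining case, $\sigma$ consists of a default $d$ with $\concl(d)\models\bigvee\Lambda$. Resolution yields every prime implicate \cite{Qui55}, so some rule labelled $\{d\}$ concludes $\Gamma\vdash\Phi$ with $\Phi\subseteq\Lambda$. The clauses in its premises follow from $W,\Gamma$. We derive them by the same procedure, in which this last case cannot then arise. Every sequent with a non-empty control pair has antecedent $\Gamma$ and the control pair of $d$. It is sound by (R1) and (R2).
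\end{proof}

We measure a calculus by the number of its defaults. Every default with a non-tautological conclusion contributes a labelled rule, so our lower bounds also apply to the number of extra-logical rules. The upper bounds count defaults only.

\subsection{Hidden atoms}

Fix a finite set $P$ of {\em visible} atoms. The atoms of a theory that lie outside $P$ are its {\em hidden} atoms.

\begin{definition}
Theories $\T$ and $\T'$ are {\em $P$-equivalent} if $\nc_{\T}$ and $\nc_{\T'}$ agree on all $\Gamma,A$ that contain no hidden atom of either theory. Let $\mu_{g}(\T,P)$ be the least number of defaults in a theory that is $P$-equivalent to $\T$ and has at most $g$ hidden atoms. As $P$ varies and $\T$ ranges over theories with $n$ defaults, let
\begin{itemize}
\item[$-$] $M(n,h)$ be the supremum of $\mu_{0}(\T,P)$ when $\T$ has at most $h$ hidden atoms;
\item[$-$] $M^{*}(n,g)$ be the supremum of $\mu_{g}(\T,P)$, with no bound on the hidden atoms of $\T$.
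\end{itemize}
\end{definition}

A {\em world} is a valuation of $P$, and its {\em expansions} are its extensions to the hidden atoms. For a set $X$ of worlds, $\chi_{X}$ is a formula over $P$ whose set of models is $X$. We write $\chi_{w}$ for $\chi_{\{w\}}$, and call a run from $\chi_{X}$ a run {\em from $X$}.

The {\em state} after $i$ steps of such a run is the set of expansions of worlds in $X$ that satisfy $W$ and the first $i$ conclusions. The last state is the {\em outcome}. Thus (R1) says that each prerequisite holds throughout the preceding state, and (R2) says that each justification holds somewhere in the outcome. The run {\em excludes} $w\in X$ if the outcome contains no expansion of $w$.

\begin{lemma}\label{worlds}
Let $\sigma$ be a sequence of defaults.
\begin{itemize}
\item[$(i)$] If $\sigma$ is a run from $X$ and from $X'$, it is a run from $X\cup X'$, and its outcome is the union of the two outcomes.
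\item[$(ii)$] If $\sigma$ is a run from $X$, and $X'\subseteq X$ contains every world of $X$ that is not excluded, then $\sigma$ is a run from $X'$ with the same outcome.
\end{itemize}
\end{lemma}

\begin{proof}
Condition (R1) is tested on each expansion separately. In both cases the witnesses for (R2) remain in the outcome.
\end{proof}

\subsection{Counting antichains}

Write $[n]=\{1,\ldots,n\}$. Kleitman \cite{Kle69} proved that the subsets of $[n]$ form $2^{(1+o(1))\binom{n}{\lfloor n/2\rfloor}}$ antichains. We need a version that is uniform in a bound on the size of the sets. Its proof combines two standard tools: random chain decompositions, as in \cite{DGKS14}, and the algorithm of Kleitman and Winston \cite{KW82}, as in \cite{BTW16}.

\begin{lemma}\label{antichains}
Let $n\geq4$, $\ell\geq1$ and $N=\binom{n}{\min(\ell,\lfloor n/2\rfloor)}$. The non-empty subsets of $[n]$ of size at most $\ell$ form at most $2^{N(1+O(\log^{2}n/n))}$ antichains, with an absolute implied constant.
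\end{lemma}

\begin{proof}
Let $\I$ be this family with $[n]$ omitted, which loses at most one antichain. Then $|\I|\leq nN$. A symmetric chain decomposition \cite{BTK51} partitions $\I$ into at most $N$ chains.

Apply a random permutation of $[n]$ to sets $I\subsetneq J$ in $\I$. Given the image of $I$, the image of $J$ is uniform among at least $n-|I|$ sets of equal size. Given the image of $J$, the image of $I$ is uniform among at least $|J|$ sets of equal size. So the two images share a chain with probability at most $2/n$. On the other hand, by convexity, any $a>N$ members of $\I$ include at least $a(a-N)/(2N)$ pairs that share a chain. Taking expectations, every family of $a>N$ members contains a set comparable with at least $n(a-N)/(2N)$ of the others.

Given an antichain, start with $\A=\I$. While $|\A|>N+N/n$, select the set in $\A$ comparable with the most others, breaking ties by a fixed order, and remove it. If it belongs to the antichain, record it and also remove all sets comparable with it. Each record multiplies $|\A|-N$ by at most $\exp(-n/(2N))$. Hence there are at most $q=\lceil(4N/n)\ln n\rceil$ records.

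The set of records determines the execution, and the rest of the antichain lies in the final $\A$. The number of antichains is thus at most $(enN/q)^{q}\,2^{N+N/n}\leq n^{2q}\,2^{N+N/n}$. Since $N\geq n$, we have $q=O(N\log n/n)$.
\end{proof}

\section{Controlled sequent calculi without foreign atoms}\label{upper}

Throughout this section, $\T=\langle\W,\D\rangle$ has $n\geq1$ defaults, and $\sigma,\tau$ range over the non-empty repetition-free sequences from $\D$.

\subsection{Summaries of runs}

Our constructions replace a sequence of defaults by one default, an idea that appears, for fixed facts, in \cite{MTT97}. Let $Z$ be a finite set of atoms. We write $\exists Z\,A$ for the disjunction of all results of substituting $\top$ or $\bot$ for the atoms of $Z$ in $A$, and $\forall Z\,A$ for their conjunction. For $I\subseteq\D$ and $\sigma=d_{1},\ldots,d_{r}$, put
\begin{align*}
K_{I}&=\exists Z\,(W\wedge\concl(I)),\\
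B_{\sigma}&=\forall Z\,\bigwedge_{i\leq r}\big(W\wedge\concl(d_{1},\ldots,d_{i-1})\to\req(d_{i})\big),\\
J_{\sigma}&=\{\exists Z\,(W\wedge\concl(\sigma)\wedge C)\mid C\text{ a justification in }\sigma\}.
\end{align*}
We write $K_{\sigma}$ for $K_{I}$ when $I$ is the set of defaults in $\sigma$. The {\em summary} of $\sigma$ is the default $\frac{B_{\sigma}\,:\,J_{\sigma}}{K_{\sigma}}$.

\begin{lemma}\label{summary}
Let $\Gamma$ and $A$ contain no atom of $Z$.
\begin{itemize}
\item[$(i)$] $\sigma$ is a run from $\Gamma$ iff $\Gamma\models B_{\sigma}$ and each member of $J_{\sigma}$ is consistent with $\Gamma$.
\item[$(ii)$] $W,\Gamma,\concl(I)\models A$ iff $\Gamma,K_{I}\models A$.
\item[$(iii)$] Each member of $J_{\sigma}$ entails $K_{\sigma}$; $K_{I}\models K_{I'}$ whenever $I'\subseteq I$; and $K_{\varnothing},\Gamma\models B_{\sigma}$ iff $\Gamma\models B_{\sigma}$.
\end{itemize}
\end{lemma}

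\begin{proof}
The truth values of $\Gamma$ and $A$ do not depend on $Z$, which gives $(i)$ and $(ii)$. The first two claims in $(iii)$ hold by definition, and the last because $\neg K_{\varnothing}\models B_{\sigma}$.
\end{proof}

\subsection{Analytic proofs}

\begin{definition}
A proof of $\Gamma\cs\Delta$ is {\em analytic} if its antecedents and succedents contain only atoms of $W,\Gamma,\Delta$. A theory $\T$ is {\em analytic} if some $\Gamma\cs\Delta$ has an analytic proof in $\G(\T)$ whenever $\Gamma\nc_{\T}\bigvee\Delta$. Two theories are {\em equivalent} if they have the same axioms and the same relation $\nc$.
\end{definition}

The axioms are kept fixed because otherwise every atom could be mentioned in a tautological axiom.

\begin{proposition}\label{upperanalytic}
If $\T$ has $a$ atoms, it is equivalent to an analytic theory with at most $2^{a}e\,n!$ defaults.
\end{proposition}

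\begin{proof}
For every $\sigma$ and every set $Z$ of atoms of $\T$, take the default with prerequisite $B_{\sigma}$ (formed with this $Z$), the justifications of $\sigma$, and conclusion $\concl(\sigma)$. Since $\forall Z\,A\models A$, replacing each new default by its sequence turns a run of the new theory into a run of $\T$ with the same consequences.

Conversely, let $\sigma$ be a run of $\T$ from $\Gamma$, and let $Z$ consist of the atoms of $\T$ absent from $W,\Gamma$. By Lemma \ref{summary}$(i)$, the corresponding new default is by itself a run from $\Gamma$. Lemma \ref{runtoproof} gives analytic proofs of its consequences, and also of those of the empty run.
\end{proof}

Foreign atoms still occur in the soundness test of these proofs. No single calculus can avoid this for all end-sequents.

\begin{example}
Let $\W=\varnothing$ and $\D=\{\frac{\top\,:\,z}{p}\}$. Then $p$ follows from the empty antecedent, but not from $\neg z$. In an equivalent theory, a run from the empty antecedent whose defaults do not contain $z$ is also a run from $\neg z$. Hence every proof of $p$ uses a default containing $z$.
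\end{example}

To remove an atom altogether, we must therefore fix the visible vocabulary in advance.

\subsection{Removing hidden atoms}

From now on, $Z$ is the set of hidden atoms of $\T$. By Lemma \ref{summary}, the summaries would give a $P$-equivalent theory if each run could use only one of them. The task is to enforce this by control pairs.

In the three constructions below, the only axiom of the new theory is $K_{\varnothing}$. Each new default {\em refines} some $\sigma$: its prerequisite entails $B_{\sigma}$, its justifications include $J_{\sigma}$, and its conclusion entails $K_{\sigma}$. Let $\Gamma$ be free of hidden atoms. By Lemma \ref{summary}, if a run of the new theory from $\Gamma$ begins with a refinement of $\sigma$, then $\sigma$ is a run of $\T$ from $\Gamma$. Moreover, the empty runs of the two theories have the same consequences without hidden atoms. So $P$-equivalence follows from two properties:
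\begin{itemize}
\item[$(a)$] if $\sigma$ is a run of $\T$ from $\Gamma$, some refinement of $\sigma$ is by itself a run from $\Gamma$;
\item[$(b)$] if a run from $\Gamma$ begins with a default introduced as a refinement of $\sigma$, its consequences without hidden atoms follow from $\Gamma,K_{\sigma}$.
\end{itemize}

\begin{proposition}\label{upperzero}
Let $\T$ have at most $h$ hidden atoms, and let $\I$ be the family of non-empty subsets of $\D$ of size at most $2^{h}$. Then $\mu_{0}(\T,P)$ is at most $e\,n!$ times the number of antichains in $\I$.
\end{proposition}

\begin{proof}
Suppose that a world falsifies $K_{\tau}$. Each of its at most $2^{h}$ expansions then falsifies $W\wedge\concl(d)$ for some $d$ in $\tau$. Choosing one such $d$ per expansion, we see that
\begin{equation}\label{helly}
K_{\tau}\quad\text{is equivalent to}\quad\bigwedge\{K_{I}\mid I\in\I,\ I\subseteq\tau\}.
\end{equation}
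For each $\sigma$ and each family $\F$ that is downward closed in $\I$, take the default
\[
\frac{B_{\sigma}\wedge\bigwedge_{I\in\F}(K_{\sigma}\to K_{I})\ :\ J_{\sigma}\cup\{\neg K_{I}\mid I\in\I\setminus\F\}}{K_{\sigma}}.
\]
Such a family is determined by its maximal members, which gives the count.

For $(a)$, choose $\F=\{I\in\I\mid\Gamma,K_{\sigma}\models K_{I}\}$. For $(b)$, let the run begin with the default for $\sigma$ and $\F$, and let $K_{\tau}$ be a later conclusion. Take $I\in\I$ with $I\subseteq\tau$. Since $K_{\tau}\models K_{I}$, condition (R2) shows that $\neg K_{I}$ is not a justification of the first default. Hence $I\in\F$, and the first prerequisite gives $\Gamma,K_{\sigma}\models K_{I}$. By (\ref{helly}), $\Gamma,K_{\sigma}\models K_{\tau}$.
\end{proof}

Auxiliary atoms can do part of the work of these justifications.

\begin{proposition}\label{upperg}
Let $c=2^{g}$ and $s=\lceil(2^{n}-1)/(2^{c}-1)\rceil$. Then $\mu_{g}(\T,P)\leq 2^{s-1}e\,n!$. In particular, $\mu_{g}(\T,P)\leq e\,n!$ when $2^{g}\geq n$.
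\end{proposition}

\begin{proof}
Let $\eta_{1},\ldots,\eta_{c}$ describe the valuations of $g$ fresh atoms. Give each non-empty subset of $\D$ a {\em colour}, which is a non-empty subset of $[c]$, using each colour at most $s$ times. Let $H_{\sigma}$ be the colour of the set of defaults in $\sigma$, and let $\I_{\sigma}$ consist of the other sets of that colour. For each $\sigma$ and each $\F\subseteq\I_{\sigma}$, take the default
\[
\frac{B_{\sigma}\wedge\bigwedge_{I\in\F}(K_{\sigma}\to K_{I})\ :\ J_{\sigma}\cup\{\neg K_{I}\mid I\in\I_{\sigma}\setminus\F\}\cup\{\eta_{j}\mid j\in H_{\sigma}\}}{K_{\sigma}\wedge\bigvee_{j\in H_{\sigma}}\eta_{j}}.
\]
For $(a)$, choose $\F=\{I\in\I_{\sigma}\mid\Gamma,K_{\sigma}\models K_{I}\}$.

For $(b)$, note that if $j\in H_{\sigma}\setminus H_{\tau}$, then $\eta_{j}$ contradicts the conclusion of every default for $\tau$. So all defaults in a run have the same colour. The set of defaults in a later $\tau$ is therefore either that of $\sigma$ or a member of $\I_{\sigma}$. In the second case it belongs to $\F$, by (R2). In both cases $\Gamma,K_{\sigma}\models K_{\tau}$. Finally, the common disjunction of the $\eta_{j}$ is a satisfiable formula in fresh atoms, so it adds no consequence without hidden atoms.
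\end{proof}

When there are few visible atoms, one auxiliary atom is enough for a singly exponential bound. The set of defaults used can be written on the first $n$ surviving worlds.

\begin{proposition}\label{oneatom}
$\mu_{1}(\T,P)\leq(2^{|P|}+1)^{n}\,e\,n!$.
\end{proposition}

\begin{proof}
Enumerate $\D$ as $f_{1},\ldots,f_{n}$, order the worlds linearly, and let $z$ be fresh. We take one default for each $\sigma$ and each list $y_{1}<\cdots<y_{j}$ of worlds with $1\leq j\leq n$. Let $R$ consist of the listed worlds and, if $j=n$, of all worlds after $y_{n}$. Start with
\[
\frac{B_{\sigma}\wedge(K_{\sigma}\to\chi_{R})\ :\ J_{\sigma}\cup\{\chi_{y_{1}},\ldots,\chi_{y_{j}}\}}{K_{\sigma}}.
\]
If $j=n$, add the justification $\chi_{y_{i}}\wedge z$ for each $f_{i}$ outside $\sigma$, and conjoin $\neg(\chi_{y_{i}}\wedge z)$ to the conclusion for each $f_{i}$ in $\sigma$. The added conjuncts hold when $z$ is false, so they contribute no consequence without $z$.

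For $(a)$, list the first $n$ worlds consistent with $\Gamma,K_{\sigma}$, or all of them if there are fewer. For $(b)$, let $Y$ be the set of worlds consistent with $\Gamma$ and all the conclusions of the run. Every default in the run has $\{y_{1},\ldots,y_{j}\}\subseteq Y\subseteq R$. So all of them carry the same list, namely the first $\min(n,|Y|)$ members of $Y$. If $j<n$, the first prerequisite gives $\Gamma,K_{\sigma}\models\chi_{Y}$, and $\chi_{Y}$ entails every later $K_{\tau}$. If $j=n$, the added justifications force all the sequences to contain the same defaults, so $K_{\tau}=K_{\sigma}$.
\end{proof}

\section{Precedences, vetoes and menus: examples}\label{examples}

The lower bounds follow the pattern of fooling-set arguments in communication complexity \cite{KN97}. If the same defaults serve two antecedents, they also apply to the disjunction of these antecedents, where they yield too much.

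\subsection{Precedences}

In the first example, $m$ defaults must be applied in an order that depends on the facts. Their effects are made conditional on one atom $z$, a device also used in \cite{Lib07}.

\begin{theorem}\label{factorial}
For every $n\geq3$ there is a theory with no axioms, $n$ normal defaults and $2n-1$ atoms such that every equivalent analytic theory has at least $(n-1)!$ defaults.
\end{theorem}

\begin{proof}
Let $m=n-1$, $P=\{a_{1},b_{1},\ldots,a_{m},b_{m}\}$ and $F=b_{1}\wedge\cdots\wedge b_{m}$. The defaults of $\T$ are
\[
d_{i}=\frac{z\to a_{i}:z\to b_{i}}{z\to b_{i}}\quad(1\leq i\leq m),\qquad\qquad f=\frac{z\to F:z\wedge F}{z\wedge F}.
\]
Let $t$ be the world in which all atoms of $P$ hold. For $i\neq j$, let $v_{ij}$ be the world in which exactly $b_{i}$ and $a_{j}$ fail. For an irreflexive relation $R$ on $[m]$, put $X_{R}=\{t\}\cup\{v_{ij}\mid(i,j)\in R\}$.

If $R$ is a linear order, then applying the $d_{i}$ in that order, followed by $f$, is a run from $X_{R}$. Hence $\chi_{X_{R}}\nc_{\T}F$. Suppose instead that $R$ contains both $(i,j)$ and $(j,i)$. The expansions of $v_{ij}$ and $v_{ji}$ with $z$ true remain in the state until one of $d_{i},d_{j},f$ is applied. Between them, they falsify the prerequisites of all three. So no run from $X_{R}$ contains $f$, and
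\begin{equation}\label{cycle}
\text{every outcome from $X_{R}$ contains all expansions of worlds in $X_{R}$ with $z$ false.}
\end{equation}

Let $\T'$ be analytic and equivalent to $\T$, and let $R$ be a linear order. Take an analytic proof of $F$ from $\chi_{X_{R}}$. None of its succedents contains $z$. Thus each default used has a prerequisite equivalent to a formula without $z$. By Lemma \ref{prooftorun}, these defaults form a run that excludes every $v_{ij}\in X_{R}$.

Let $d_{R}$ be the first default in this run that removes an expansion with $z$ false. Its prerequisite holds at all such expansions of worlds in $X_{R}$. As it does not depend on $z$, it follows from $\chi_{X_{R}}$. So $d_{R}$ is by itself a run from $X_{R}$.

Suppose that $d_{R}=d_{R'}$ for distinct linear orders. By Lemma \ref{worlds}$(i)$, $\chi_{X_{R\cup R'}}\nc_{\T'}\concl(d_{R})$. But $R\cup R'$ contains two opposite pairs, and $\concl(d_{R})$ fails at an expansion of a world in $X_{R}$ with $z$ false. This contradicts (\ref{cycle}) and the equivalence of the theories. Hence the $m!$ defaults $d_{R}$ are distinct.
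\end{proof}

By Proposition \ref{upperanalytic}, the bound is tight up to a factor $2^{O(n)}$ for theories with $O(n)$ atoms.

\subsection{Vetoes}

We now isolate the property of Example \ref{veto} that makes it expensive.

\begin{definition}
Let $G$ and $L$ be disjoint sets of worlds. A theory $\T$ is {\em one-shot} on $(G,L)$ if, whenever $G\subseteq X\subseteq G\cup L$,
\begin{itemize}
\item[$(i)$] $\chi_{X}\nc_{\T}\neg\chi_{w}$ for every $w\in X\cap L$;
\item[$(ii)$] $\chi_{X}\nc_{\T}\neg\chi_{w}\wedge\neg\chi_{w'}$ for no two distinct $w,w'\in X$.
\end{itemize}
\end{definition}

In words, any available world of $L$ can be excluded, but no run excludes two worlds. The property is preserved by $P$-equivalence.

\begin{lemma}\label{oneshot}
Let $\T$ have no hidden atoms and be one-shot on $(G,L)$, where $|L|\geq2$.
\begin{itemize}
\item[$(i)$] $\T$ has at least $|L|\cdot2^{|L|-1}\geq2^{|L|}$ defaults.
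\item[$(ii)$] Every run from $G\cup L$ that excludes a world of $L$ contains a default with at least $|L|-1$ distinct justifications.
\end{itemize}
\end{lemma}

\begin{proof}
Every world in $G\cup L$ satisfies $W$. Otherwise a run excluding another world of $L$ would exclude two.

Let $G\subseteq X\subseteq G\cup L$ and $w\in X\cap L$. A run from $X$ that excludes $w$ has outcome $X\setminus\{w\}$. Since states are now sets of worlds, exactly one of its steps is not idle. The default applied at that step is by itself a run with the same outcome. Choose such a default $d(X,w)$ for each pair $(X,w)$.

\smallskip
\noindent{\em Claim.} Let $d$ be by itself a run from $X$ with outcome $X\setminus\{w\}$, and let $u\in X\cap L$ differ from $w$. Then some justification of $d$ holds at $u$ and nowhere else in $X\setminus\{w\}$.
\smallskip

If not, every justification of $d$ holds somewhere in $X\setminus\{w,u\}$. Then $d$ followed by $d(X\setminus\{w\},u)$ is a run from $X$ that excludes both $w$ and $u$. This is impossible, which proves the claim. Taking $X=G\cup L$ gives $(ii)$.

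For $(i)$, suppose that $d(X,w)=d(X',w')=d$. By Lemma \ref{worlds}$(i)$, $d$ is a run from $X\cup X'$. Its conclusion fails at $w$ and at $w'$, so $w=w'$, and the outcome is $(X\cup X')\setminus\{w\}$. If there were a world $u\in X\setminus X'$, the claim, applied to $X\cup X'$, would give a justification of $d$ that holds nowhere in $X'\setminus\{w\}$. But $d$ is a run from $X'$. Hence $X\subseteq X'$, and by symmetry $X=X'$. So the $|L|\cdot2^{|L|-1}$ pairs $(X,w)$ receive distinct defaults.
\end{proof}

\begin{theorem}\label{vetotheorem}
Let $m\geq2$, let $\T$ be the theory of Example \ref{veto}, and let $P=\{p_{1},\ldots,p_{m}\}$. Let $\T'$ be $P$-equivalent to $\T$ and have no hidden atoms.
\begin{itemize}
\item[$(i)$] $\T'$ has at least $2^{2^{m}-1}$ defaults.
\item[$(ii)$] The sequent $\vdash p_{1},\ldots,p_{m}$ has a one-line proof with $m+1$ constraints in $\G(\T)$. Each of its proofs in $\G(\T')$ ends with at least $2^{m}-2$ constraints.
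\end{itemize}
\end{theorem}

\begin{proof}
Let $G$ consist of the world in which all $p_{i}$ hold, and let $L$ consist of the other $2^{m}-1$ worlds. Take $X\supseteq G$ and $w\in X\cap L$. Setting the $z_{i}$ according to $w$ and adding $V$ is a run from $X$ that excludes $w$. Conversely, every outcome from $X$ is non-empty. Suppose it contains a valuation in which the $z_{i}$ name the world $u$. Then every world in $X\setminus\{u\}$ survives with these values of the $z_{i}$. So $\T$, and hence $\T'$, is one-shot on $(G,L)$. Lemma \ref{oneshot}$(i)$ gives $(i)$.

One clause of $V$ is $p_{1},z_{1},\ldots,p_{m},z_{m}$. Resolving it with $\neg z_{1},\ldots,\neg z_{m}$ yields a rule of $\G(\T)$ without premises that proves $\vdash p_{1},\ldots,p_{m}$ with $m+1$ constraints. The lower bound in $(ii)$ follows from Lemmas \ref{prooftorun} and \ref{oneshot}$(ii)$.
\end{proof}

The theory $\T$ has $O(m)$ symbols, so the first bound is doubly exponential in its length. To obtain the exact exponent for each $h$, we use a veto over the $k$-element sets of defaults.

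\begin{theorem}\label{main}
Let $n\geq4$, $h\geq1$ and $k=\min(2^{h},\lfloor n/2\rfloor)$. Then, with an absolute implied constant,
\[
\binom{n}{k}\;\leq\;\log M(n,h)\;\leq\;\Big(1+O\Big(\frac{\log^{2}n}{n}\Big)\Big)\binom{n}{k}.
\]
\end{theorem}

\begin{proof}
Since $2\leq k\leq n/2$, we have $\binom{n}{k}\geq\binom{n}{2}$, and so $\log(e\,n!)=O(\binom{n}{k}\log n/n)$. The upper bound follows from Proposition \ref{upperzero} and Lemma \ref{antichains}.

For the lower bound, partition the valuations of $h$ hidden atoms into $k$ non-empty classes, defined by formulas $\zeta_{1},\ldots,\zeta_{k}$. Let $I$ range over the $k$-element subsets of $[n]$. Write $\zeta_{I,i}$ for $\zeta_{j}$ when $i$ is the $j$th element of $I$. The visible atoms are $q_{1},\ldots,q_{n}$ and one atom $p_{I}$ for each $I$. Take no axioms and, for $i\in[n]$, the default
\[
d_{i}=\frac{\top\ :\ \{\zeta_{1}\wedge\bigvee_{j\in J}q_{j}\mid J\subseteq[n],\ |J|=k+1\}}{\neg(q_{i}\wedge\zeta_{1})\wedge\bigwedge_{I\ni i}\neg(p_{I}\wedge\zeta_{I,i})}.
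\]
Let $u_{i}$ be the world in which only $q_{i}$ holds, and $w_{I}$ the world in which only $p_{I}$ holds. Let $G$ consist of the $u_{i}$, and $L$ of the $w_{I}$.

Take $G\subseteq X\subseteq G\cup L$ and a sequence of defaults with index set $S$. The justification for $J$ can be witnessed only by an expansion of some $u_{j}$, $j\in J$, that satisfies $\zeta_{1}$. Such an expansion survives exactly when $j\notin S$. Hence the sequence is a run from $X$ exactly when $|S|\leq k$.

No run excludes $u_{i}$, since its expansions satisfying $\zeta_{2}$ survive. A run excludes $w_{I}\in X$ exactly when $I\subseteq S$, that is, when $I=S$. So the theory is one-shot on $(G,L)$, with $|L|=\binom{n}{k}$. Lemma \ref{oneshot}$(i)$ applies to every $P$-equivalent theory without hidden atoms.
\end{proof}

\subsection{Menus}

Lemma \ref{oneshot} fails in the presence of auxiliary atoms, which can record that a choice has been made. However, $g$ atoms can leave at most $2^{2^{g}}$ different records on a given world. If there are many more choices, many of them leave the same record.

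\begin{example}[The menu]\label{menu}
Let $n\geq2$ and $r=\lfloor n/2\rfloor$. Let $P$ contain an atom $p_{I}$ for each $r$-element set $I\subseteq[n]$. Let $U$ say that at most $r$ of the hidden atoms $z_{1},\ldots,z_{n}$ hold, and that $\bigwedge_{i\in I}z_{i}\to p_{I}$ for each $I$. Let $\T$ have no axioms and the normal defaults
\[
\frac{\top:U\wedge z_{i}}{U\wedge z_{i}}\qquad(1\leq i\leq n).
\]
For an index set $S$, the formula $K_{S}$ is equivalent to $\top$, $p_{S}$ or $\bot$ according as $|S|<r$, $|S|=r$ or $|S|>r$. So for consistent $\Gamma$ and any $A$, both over $P$, we have $\Gamma\nc_{\T}A$ iff $\Gamma\models A$ or $\Gamma,p\models A$ for some $p\in P$ consistent with $\Gamma$. One item may be ordered from the menu $P$.
\end{example}

\begin{lemma}\label{menulemma}
Let $\T'$ be $P$-equivalent to the theory of Example \ref{menu}, with $m$ defaults and at most $g$ hidden atoms. Put $c=2^{g}$ and $N=|P|$. Then
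\[
N(m+1)^{2c}\;\geq\;2^{N/2^{c+1}-1}.
\]
\end{lemma}

\begin{proof}
Identify a world with the set of its true atoms. For a world $y$ and an atom $p\in y$, let $X_{y,p}$ consist of $y$ and all worlds that lack $p$. Then $\chi_{X_{y,p}}\nc_{\T'}p$. Choose a run $\rho(y,p)$ of $\T'$ from $X_{y,p}$ that witnesses this. Its outcome $H(y,p)$ is a set of expansions of $y$.

Let $u_{p}=P\setminus\{p\}$. By Lemma \ref{worlds}$(ii)$, $\rho(y,p)$ is a run from $\{y,u_{p}\}$ with the same outcome. Delete the steps that are idle in the latter run, and call the result $\sigma(y,p)$. It has length at most $2c$, since the initial state has at most $2c$ elements.

\smallskip
\noindent{\em Claim.} Let $p\in y\cap y'$ and $\sigma(y,p)=\sigma(y',p)$. If $q\in y$ and $H(y,q)=H(y,p)$, then $q\in y'$.
\smallskip

Suppose that $q\notin y'$, so that $y'\neq y$ and $y'\in X_{y,q}$. Put $X=\{y,y',u_{p}\}$. By Lemma \ref{worlds}$(i)$, $\sigma(y,p)$ is a run from $X$ whose outcome contains only expansions of $y$ and $y'$. Append $\rho(y,q)$ to it. Condition (R1) continues to hold, because $y$ and $y'$ lie in $X_{y,q}$. The second part removes all expansions of $y'$, so the final state is $H(y,p)\cap H(y,q)$. This set is the outcome of $\sigma(y,p)$ from $\{y,u_{p}\}$ and also the outcome of $\rho(y,q)$ from $X_{y,q}$. Hence (R2) holds for both parts, and $\chi_{X}\nc_{\T'}\chi_{y}$. By Example \ref{menu}, some atom must then be false at both $u_{p}$ and $y'$. But only $p$ is false at $u_{p}$, and $p\in y'$. This proves the claim.

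At least $2^{N-1}$ worlds $y$ have $|y|\geq N/2$. For each of them, $H(y,\cdot)$ takes at most $2^{c}$ values. So we can choose $p\in y$ such that
\[
Q(y)=\{q\in y\mid H(y,q)=H(y,p)\}
\]
has at least $N/2^{c+1}$ elements. Assign to $y$ the pair $(p,\sigma(y,p))$. By the claim, every world assigned the same pair includes $Q(y)$. Thus each pair is assigned to at most $2^{N-N/2^{c+1}}$ worlds. There are at most $N(m+1)^{2c}$ pairs, and the inequality follows.
\end{proof}

\begin{theorem}\label{tradeoff}
Let $n\geq2$, $g\geq0$ and $2^{g}\leq n$. Then, with an absolute implied constant,
\[
\log\log M^{*}(n,g)=n-2^{g}+O(\log n).
\]
\end{theorem}

\begin{proof}
Let $c=2^{g}$. Proposition \ref{upperg} gives $\log M^{*}(n,g)\leq2^{n-c+1}+\log(e\,n!)$, which yields the upper bound.

For the lower bound, let $m=\mu_{g}(\T,P)$ for the theory of Example \ref{menu}. Since $2^{n}/(n+1)\leq N\leq2^{n}$, Lemma \ref{menulemma} gives
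\[
2c\log(m+1)\;\geq\;\frac{2^{n-c-1}}{n+1}-(n+1).
\]
If $n-c\geq2\log(n+1)+5$, it follows that $\log m\geq2^{n-c-4}/(n+1)^{2}$, as required. Otherwise $n-c=O(\log n)$, and it suffices to see that $m\geq2$. With at most one default, a single run from the empty antecedent would yield every atom of $P$, contrary to Example \ref{menu}.
\end{proof}

\section{Concluding remarks}\label{conclusion}

The weak analyticity established in \cite{PS25} can be strengthened within the same format of calculi, but at a high price. Clearing antecedents and succedents of foreign atoms has factorial cost. Clearing the soundness test as well, over a fixed vocabulary, has the cost given by Theorem \ref{main}. Almost all of its exponent comes from preventing individually correct rules from being combined: if a proof could use only one summary, $e\,n!$ defaults would suffice.

Piazza and Sabatini suggest a notion of hypothetical soundness, under which some formulas are assumed to be unprovable. One way to make this precise is to let each default carry a list of formulas that must not follow from $W,\Gamma$. The lower bounds of Theorems \ref{vetotheorem}$(i)$ and \ref{main} survive this extension. The proof of Lemma \ref{oneshot} only drops defaults from runs or moves them to larger sets of worlds, and both operations preserve such requirements.

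Several questions remain. The theories attaining the exact exponent in Theorem \ref{main} have many justifications per default, and we do not know the exponent for normal theories with a fixed number of hidden atoms. Nor have we determined the cost of passing from $h$ hidden atoms to $g$ when both are fixed and $g\geq1$. Finally, our results concern the calculi for default theories. The deontic calculi of \cite{PS25} combine a factual and a normative layer. It would be interesting to know how far one layer can play the part of auxiliary atoms for the other.

\end{document}
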